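\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{The number of sensors needed to learn weak solutions\\ to the Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many linear measurements of the initial velocity are needed to predict a 2D Leray--Hopf solution at a fixed time, for data in the energy ball of radius $R$. For root mean square error $\epsilon$ under an arbitrary input distribution, the number is $e^{\Theta(R^2)}\epsilon^{-2/3}$, up to an arbitrarily small change in the power of $\epsilon$. For uniform error it is $e^{\Theta(R^2)}\epsilon^{-1}$ in the same sense. The exponent $2/3$ is attained by a random encoder, and is out of reach of Fourier and PCA encoders. The lower bounds hold for every decoder, for adaptively chosen sensors, and also in 3D. In particular, at a fixed accuracy, a learning operator with a linear encoder can require a number of inputs that is exponential in the square of the Reynolds number.
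\end{abstract}

\section{Introduction}

Consider the unforced Navier--Stokes equations on $\T^d=\R^d/2\pi\mathbb Z^d$,
\begin{equation}\label{NS}
\partial_tu+u\cdot\nabla u+\nabla p-\nu\Delta u=0,\qquad \dv u=0,\qquad u|_{t=0}=u_0 .
\end{equation}
We take $d=2$ except in Remark \ref{rem:3D}, and choose units in which $\nu=1$. The radius $R$ of a ball of initial data in $L^2$ is then a Reynolds number.

A learning operator for \eqref{NS} reads finitely many linear functionals of $u_0$, called \emph{sensors}, and passes them to a neural network. DeepONet uses point values \cite{Lu}, and PCA-Net uses principal components \cite{BHKS}. Wang and Yu \cite{WY} use Stokes eigenfunctions, and study the mean square approximation of weak solutions under an arbitrary distribution on an energy ball. Their 2D estimates rest on the Lipschitz constant $e^{CR^2}$. They also ask how many sensors are needed, and give a sufficient condition. It was left open how many are necessary, and whether the exponential in $R$ is an artifact of Gronwall's inequality.

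For smooth data, algebraic upper bounds on network size follow by emulating numerical schemes \cite{KLM,Lan,CSW,Sch}. The exponential lower bounds of \cite{LS,KLMh} concern classes of Lipschitz or differentiable operators, and the lower bounds of \cite{Sch} concern classes of equations. They do not apply to the single operator defined by \eqref{NS}. For $L^2$ data, finite elements converge at essentially second order \cite{LRZZ}, and second order is a classical barrier for semilinear parabolic equations with rough data \cite{JLTW}. This suggests that $\epsilon^{-1}$ sensors are needed. The theory of determining modes and nodes, in which the flow is observed for all time, suggests a polynomial dependence on $R$ \cite{JT}.

We show that both suggestions fail in the setting of \cite{WY}. The optimal power of $\epsilon$ is $-2/3$, and the factor $e^{cR^2}$ cannot be avoided. Both facts come from the Reynolds stress of the unresolved modes. With $m\approx K^2$ sensors, the modes above frequency $K$ affect the solution through a stress of size $K^{-2}$. Random sensors measure this stress with relative error $m^{-1/2}$, which gives the error $m^{-3/2}$, and no sensors do better. On the other hand, we construct flows of energy $R^2$ that amplify an undetectable change in the stress to a change of order one.

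Several ideas are borrowed. The upper bound combines random sketches of quadratic forms \cite{AMS} with second-order estimation of smooth functionals by sample splitting \cite{Nem}. Coiculescu and Palasek \cite{CP} used the stress of decaying oscillations to generate a prescribed flow at a larger scale. Instability in similarity variables was proposed by Jia and \v Sver\'ak \cite{JS}, and was derived from an inviscid instability at large amplitude, with a force, in \cite{Vis,ABC}. Outward cascades of perturbations appear in \cite{HQSZ,Coi}, and \cite{AGKR} gives numerical evidence of self-similar non-uniqueness for the unforced 2D equations. The unforced 2D instability that we need is proved below. It is a circular version of the instability of oscillating shear flows \cite{BFY}.

Section \ref{sec:setting} describes the setting and states the results. Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:lower} constructs the input distributions for the lower bounds.

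\section{Notation, learning setting and main results}\label{sec:setting}

\subsection{Weak solutions}

Let $H$ be the space of mean-zero divergence-free fields in $L^2(\T^2)$, with norm $\|\cdot\|$ and closed balls $B_R$ centred at $0$. Let $\cP$ be the orthogonal projection onto $H$, and $\Pi_K$ the projection onto the frequencies $|k|\le K$. We write $\|w\|_s=\|(-\Delta)^{s/2}w\|$, $x^\perp=(-x_2,x_1)$, and $L^pL^q$ for $L^p_tL^q_x$. A time $T>0$ is fixed, and all constants may depend on it.

We use the following classical facts \cite{CF}. Each $u_0\in H$ generates a unique Leray--Hopf solution $u\in L^\infty H\cap L^2H^1$. It is smooth for $t>0$, it satisfies the energy equality, and $\|u(t)\|_1$ is nonincreasing. The $H^s$ energy estimates give, for integers $s\ge1$,
\begin{equation}\label{reg}
\|u(t)\|_s\le C_s(1+\|u_0\|+t^{-1})^{C_s},\qquad \|u(t)\|_s\le C_s(1+\|u_0\|_s)^{C_s}.
\end{equation}
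Distinct smooth solutions remain distinct (backward uniqueness). The operator to be learned is
\[
\Psi:H\to H,\qquad \Psi(u_0)=u(T).
\]

\subsection{Learning framework}

\begin{definition}
An \emph{$m$-sensor method} $\mathcal A$ reads $y_j=\ip{u_0}{\psi_j}$, $1\le j\le m$, with $\psi_j\in H$, and returns $\mathcal A(u_0)=\Gamma(y_1,\dots,y_m)$. Here $\Gamma:\R^m\to H$ is any Borel map, and $\psi_j$ may be a Borel function of $y_1,\dots,y_{j-1}$. The method is \emph{nonadaptive} if the $\psi_j$ are fixed in advance.

Its \emph{uniform error} on $B_R$, and its \emph{root mean square (RMS) error} under a probability measure $\PP$, are
\[
\sup_{u_0\in B_R}\|\mathcal A(u_0)-\Psi(u_0)\|\qquad\text{and}\qquad
\big(\E_{u_0\sim\PP}\|\mathcal A(u_0)-\Psi(u_0)\|^2\big)^{1/2}.
\]
Let $m_{\rm unif}(R,\epsilon)$ be the least $m$ for which some method has uniform error at most $\epsilon$. Let $m_{\rm rms}(R,\epsilon)$ be the least $m$ such that, for every Borel probability measure $\PP$ on $B_R$, some method has RMS error at most $\epsilon$. This method may depend on $\PP$.
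\end{definition}

\subsection{Main results}

\begin{theorem}\label{main}
There are $R_0,\epsilon_0>0$ with the following property. For every $\delta\in(0,\frac12)$ there are $c,C>0$ such that, for all $R\ge R_0$ and $0<\epsilon\le\epsilon_0$,
\begin{align*}
c\,e^{cR^2}\epsilon^{-2/3+\delta}&\le m_{\rm rms}(R,\epsilon)\le e^{CR^2}\epsilon^{-2/3-\delta},\\
c\,e^{cR^2}\epsilon^{-1+\delta}&\le m_{\rm unif}(R,\epsilon)\le e^{CR^2}\epsilon^{-1-\delta}.
\end{align*}
\end{theorem}

This is a consequence of three more precise statements.

\begin{theorem}\label{upper}
Let $R,\delta>0$ and $m\ge1$.
\begin{enumerate}
\item[(a)] There is a random nonadaptive $m$-sensor method $\mathcal A$ such that, for every $u_0\in B_R$,
\[
\big(\E\|\mathcal A(u_0)-\Psi(u_0)\|^2\big)^{1/2}\le e^{C_\delta(1+R^2)}m^{-3/2+\delta}.
\]
\item[(b)] Reading the first $m$ Stokes coefficients allows uniform error at most $e^{C_\delta(1+R^2)}m^{-1+\delta}$.
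\end{enumerate}
\end{theorem}

\begin{theorem}\label{lowerA}
Let $R,\delta>0$, and let $m\ge m_0(R,\delta)$.
\begin{enumerate}
\item[(a)] There is a measure $\PP_m$ on $B_R$ under which every $m$-sensor method has RMS error at least $m^{-3/2-\delta}$.
\item[(b)] Every $m$-sensor method has uniform error at least $m^{-1-\delta}$ on $B_R$.
\item[(c)] There is a measure $\PP'_m$ on $B_R$ under which every method that reads the first $m$ Stokes coefficients, or the first $m$ principal components of $\PP_m'$, has RMS error at least $m^{-1-\delta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lowerR}
There are $R_0,\epsilon_0,c_0,C>0$ with the following property. For every $R\ge R_0$ there is a probability measure on $B_R$, supported on trigonometric polynomials of degree at most $e^{CR^2}$, under which every method with at most $e^{c_0R^2}$ sensors has RMS error greater than $\epsilon_0$.
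\end{theorem}

\begin{remark}
Given $\PP$, Fubini's theorem provides a deterministic realization of the method in Theorem \ref{upper}(a) with the stated RMS error. Its decoder has finite-dimensional range, so ReLU networks approximate it in mean square. Thus $m_{\rm rms}$ describes the optimal input dimension of an encoder--network--decoder architecture. We make no claim about the size of the hidden layers.
\end{remark}

\begin{remark}\label{rem:3D}
Each lower bound uses data in a finite-dimensional space of trigonometric polynomials. It therefore covers point values of the velocity and of its derivatives. It also holds on $\T^3$, for low-dimensional data in the sense of \cite{WY} and for any selection of Leray--Hopf solutions. To see this, extend the data independently of $x_3$ and use weak--strong uniqueness. We claim no upper bound in 3D.
\end{remark}

\section{Learning operator with few sensors}\label{sec:upper}

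In this section $0<\delta<1/10$, and $\cC$ denotes a constant of the form $e^{C_\delta(1+R^2)}$.

\subsection{Properties of the solution operator}

Let $b(t)\in H$ be smooth on $[0,\tau]$, where $\tau\le T$, and put $\Lambda=\int_0^\tau\|b\|_1^2\,dt$. Consider the linear equation with drift $b$ and its adjoint:
\begin{gather}
\partial_tw-\Delta w+\cP\dv(b\otimes w+w\otimes b)=\cP\dv F,\label{lin}\\
-\partial_tz-\Delta z=2\cP(Sb),\qquad S=\tfrac12(\nabla z+\nabla z^{T}),\qquad z(\tau)=\phi.\label{adj}
\end{gather}
The difference $w=u-v$ of two solutions of \eqref{NS} solves \eqref{lin} with $b=(u+v)/2$ and $F=0$. It also solves \eqref{lin} with $b=v$ and $F=-w\otimes w$. Hence, if $z$ has drift $v$,
\begin{equation}\label{dual}
\ip{w(\tau)}{\phi}=\ip{w(0)}{z(0)}+\int_0^\tau\!\!\int w\otimes w:S .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $0\le\sigma<2$.
\begin{enumerate}
\item[(a)] If $F=0$, then $\|w\|_{L^\infty H^{-\sigma}\cap L^2H^{1-\sigma}}\le Ce^{C_\sigma\Lambda}\|w(0)\|_{-\sigma}$. Also $\|z\|_{L^\infty H^{\sigma}\cap L^2H^{1+\sigma}}\le Ce^{C_\sigma\Lambda}\|\phi\|_\sigma$.
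\item[(b)] For general $F$, the bound on $w$ holds after adding to $\|w(0)\|_{-\sigma}$ the norm of $F$ in $L^2L^2$ if $\sigma=0$, or in $L^1L^2+L^{4/3}L^{4/3}$ if $\sigma=1$.
\item[(c)] For integers $s\ge1$ and $\beta=\sup_t\|b\|_{C^s}$,
\[
\|z(t)\|_s\le C_se^{C\Lambda}(1+\beta)^{s+1}\min\{\|\phi\|_s,\ (\tau-t)^{-s/2}\|\phi\|\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand fields in $H$ as $w=\sum_{k\neq0} w_k\,ik^\perp|k|^{-1}e^{ik\cdot x}$, and set $y=(-\Delta)^{-\sigma/2}w$. For $F=0$, the vorticity form of \eqref{lin} reads
\[
\dot w_k+|k|^2w_k=\sum_{p+q=k}\frac{(p^\perp\cdot q)(|q|^2-|p|^2)}{|p||q||k|}\,b_pw_q .
\]
Symmetrizing in $q$ and $k$ gives $\frac12\frac d{dt}\|y\|^2+\|y\|_1^2=2\pi^2\sum_{p+q+k=0}\mathfrak m\, b_py_qy_k$, where
\[
\mathfrak m=\frac{p^\perp\cdot q}{|p||q||k|}\Big[(|q|^2-|p|^2)\rho^\sigma-(|k|^2-|p|^2)\rho^{-\sigma}\Big],\qquad \rho=\frac{|q|}{|k|}.
\]
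By symmetry assume $\rho\ge1$. The prefactor has modulus at most $1/|q|$. If $\rho\le2$, then $\rho-1\le2|p|/|q|$, so the bracket is $O(|p||q|)$. If $\rho>2$, then $|p|\asymp|q|$ and $||q|^2-|p|^2|\le C|q||k|$. Therefore
\[
|\mathfrak m|\le C|p|+C\,\mathbf 1_{\rho>2}\,|p||q|\,|k|^{-1}(|k|/|q|)^{2-\sigma}.
\]
The first term contributes at most $C\|b\|_1\|y\|\|y\|_1$, by Ladyzhenskaya's inequality applied to $\sum|y_k|e^{ik\cdot x}$. For the second term, note that
\[
\sum_{|k|\le |q|}|y_k||k|^{-1}(|k|/|q|)^{2-\sigma}\le C_\sigma\|y\|.
\]
Since $|p|\asymp|q|$, Schur's test in $(p,q)$ bounds its contribution by $C_\sigma\|b\|_1\|y\|\|y\|_1$. Young's and Gronwall's inequalities give the estimate for $w$. The $H^\sigma$ energy identity for $z$ contains the same trilinear form, with $y=(-\Delta)^{\sigma/2}z$. This proves (a).

For (b), the additional term in the energy identity is at most $\|F\|\|w\|_1$ if $\sigma=0$. If $\sigma=1$ and $F=F_1+F_2$, it is at most $\|F_1\|\|w\|_{-1}+C\|F_2\|_{L^{4/3}}\|w\|_{-1}^{1/2}\|w\|^{1/2}$. Apply Gronwall's inequality and then H\"older's inequality in time.

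For (c), the drift contributes at most $C_s\beta\|z\|_s\|z\|_{s+1}$ to the $H^s$ identity. Since $\|z\|_s^{s+1}\le\|z\|\|z\|_{s+1}^s$, we get
\[
-\tfrac d{dt}\|z\|_s^2+\|z\|_{s+1}^2\le C_s\beta^{2s+2}\|z\|^2 .
\]
Bound $\|z\|$ by (a). Integration gives the first estimate in (c). The same interpolation inequality and ODE comparison give the second.
\end{proof}

It follows that
\begin{equation}\label{weak}
\|\Psi(u_0)-\Psi(v_0)\|\le\cC\|u_0-v_0\|_{-2+\delta},\qquad u_0,v_0\in B_R .
\end{equation}
Indeed, by density we may take smooth data, and $\Lambda\le R^2/2$. Part (a) with $\sigma=2-\delta$ bounds $\|w(t_1)\|_{-1}$ by the right side for some $t_1\le T/3$. The case $\sigma=1$ then bounds $\|w(t_2)\|$ for some $t_2\le2T/3$, and the case $\sigma=0$ bounds $\|w(T)\|$.

\subsection{The expansion error}

Set $[h]=\|e^{t\Delta}h\|_{L^2(0,T;L^\infty)}$. The next lemma shows that Taylor's formula is accurate when $[h]$ is small, even if $\|h\|$ is large.

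\begin{lemma}\label{lem:exp}
Let $v_0\in B_R$ and $\phi\in H$ be smooth. There are a linear form $\ell$ and a symmetric bilinear form $Q$, depending only on $v_0$ and $\phi$, with
\begin{equation}\label{lQ}
|\ell(h)|\le\cC\|\phi\|_2\|h\|_{-2+\delta},\qquad |Q(h,h')|\le\cC\|\phi\|_2\|h\|_{-1+\delta}\|h'\|_{-1+\delta},
\end{equation}
such that, for smooth $v_0+h\in B_R$,
\begin{equation}\label{taylor}
\big|\ip{\Psi(v_0+h)-\Psi(v_0)}{\phi}-\ell(h)-Q(h,h)\big|\le\cC\|\phi\|_2\big(\|h\|_{-1}^2[h]\big)^{1-\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v,u$ be the solutions with data $v_0,v_0+h$, and let $w=u-v$. Let $z$ solve \eqref{adj} with drift $v$ and $\tau=T$. Let $w_h$ solve \eqref{lin} with drift $v$, $F=0$ and datum $h$. Define
\[
\ell(h)=\ip h{z(0)},\qquad Q(h,h')=\int_0^T\!\!\int w_h\otimes w_{h'}:S .
\]
Interpolation in Lemma \ref{lem:lin}(a), with $\sigma=2-\delta$ and $\sigma=1-\delta$ respectively, gives
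\[
\|S\|_{L^{1/\delta}L^\infty}\le C_\delta\|z\|_{L^{1/\delta}H^{2+\delta}}\le\cC\|\phi\|_2,\qquad
\|w_h\|_{L^{2/(1-\delta)}L^2}\le\cC\|h\|_{-1+\delta}.
\]
Together with $\|z(0)\|_{2-\delta}\le\cC\|\phi\|_2$, this proves \eqref{lQ}.

Write $w=W+r$ with $W=e^{t\Delta}h$. Then $r$ solves \eqref{lin} with zero datum, $b=(u+v)/2$ and $F=-b\otimes W-W\otimes b$. Since $\|F\|_{L^2L^2}\le2R[h]$, Lemma \ref{lem:lin}(b) and Ladyzhenskaya's inequality give $\|r\|_{L^4L^4}\le\cC[h]$. By part (a), $w$ and $w_h$ have norm at most $\cC\|h\|_{-1}$ in $L^2L^2$.

Next, $w-w_h$ solves \eqref{lin} with zero datum, drift $v$ and $F=-w\otimes W-w\otimes r$. Estimating the first term in $L^1L^2$ and the second in $L^{4/3}L^{4/3}$, we obtain
\[
\|w-w_h\|_{L^2L^2}\le\cC\|h\|_{-1}[h].
\]
Thus $w\otimes w-w_h\otimes w_h$ has norm at most $\cC\|h\|_{-1}^2[h]$ in $L^1L^1$, and at most $\cC$ in $L^\infty L^1$. Interpolating to $L^{1/(1-\delta)}L^1$ and using \eqref{dual} proves \eqref{taylor}.
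\end{proof}

\subsection{The sketching error}

\begin{lemma}\label{lem:noise}
Let $K\ge2$, and let $\zeta$ be a random element of $\Pi_{K^2}H$. Suppose that $(\E|\ip\zeta y|^p)^{1/p}\le C_p\theta\|y\|$ for all $y\in H$ and $2\le p<\infty$. Then $(\E[\zeta]^2)^{1/2}\le C_\delta\theta K^\delta$.
\end{lemma}

\begin{proof}
Each component of $e^{t\Delta}\zeta(x)$ is a linear functional of $\zeta$ whose squared norm is at most $\omega(t)=\sum_{0<|k|\le K^2}e^{-2t|k|^2}$. Bernstein's inequality gives
\[
\E\|e^{t\Delta}\zeta\|_{L^\infty}^2\le CK^{8/p}\big(\E\|e^{t\Delta}\zeta\|_{L^p}^p\big)^{2/p}\le C_pK^{8/p}\theta^2\omega(t).
\]
Use $\int_0^\infty\omega\le C\log K$ and take $p$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For (b), return $\Psi(\Pi_Ku_0)$ with $K\asymp\sqrt m$, and use \eqref{weak}.

For (a), let $K\ge2$ be an integer. We construct a method with at most $10K^2$ sensors and error at most $\cC K^{-3+7\delta}$. This suffices because $\delta$ is arbitrary; for $m<40$ one may return $0$. The sensors will only see $\Pi_{K^2}u_0$. By \eqref{weak} we may therefore assume $u_0=\Pi_{K^2}u_0$, at a cost of $\cC K^{-3}$.

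Let $X=(\Pi_{K^2}-\Pi_K)H$, and write $u_0=\Pi_Ku_0+f$ with $f\in X$. Read the coefficients of $\Pi_Ku_0$. Read also $\ip{u_0}{g_{ij}}$ for $i=0,1,2$ and $1\le j\le K^2$, where the $g_{ij}$ are independent standard Gaussian vectors in $X$. These readings determine
\[
G_if=K^{-2}\sum_j\ip f{g_{ij}}g_{ij}.
\]
For fixed $f,y\in X$, the variable $\ip{G_if-f}y$ is an average of $K^2$ independent centred variables. The Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{MZ}
(\E|\ip{G_if-f}y|^p)^{1/p}\le C_pK^{-1}\|f\|\|y\|.
\end{equation}

\emph{Step 1: a first approximation.} Choose measurably $f_0\in X$ minimizing $[G_0f-f_0]$ subject to $v_0:=\Pi_Ku_0+f_0\in B_R$. Put $h=f-f_0=u_0-v_0$. Since $f$ is a competitor, $[h]\le2[G_0f-f]$. Hence, by Lemma \ref{lem:noise},
\[
\|h\|\le2R,\qquad \|h\|_{-1}\le2R/K,\qquad (\E[h]^2)^{1/2}\le\cC K^{-1+\delta}.
\]
The right side of \eqref{taylor} therefore has root mean square at most $\cC\|\phi\|_2K^{-3+4\delta}$.

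\emph{Step 2: the correction.} The vectors $G_ih=G_if-G_if_0$ are known. With $\ell,Q$ associated to $v_0$ and $\phi$, estimate $\ip{\Psi(u_0)}\phi$ by
\[
\ip{\Psi(v_0)}\phi+\ell(G_1h)+Q(G_1h,G_2h).
\]
Condition on $G_0$. The errors $\zeta_i=G_ih-h$, $i=1,2$, are independent and centred, with covariance at most $CR^2K^{-2}I$ by \eqref{MZ}. The remaining error is
\begin{equation}\label{err}
\ell(\zeta_1)+Q(\zeta_1,h)+Q(h,\zeta_2)+Q(\zeta_1,\zeta_2).
\end{equation}
By \eqref{lQ}, the norms of $\ell$ and $Q$ on $X$ are at most $\cC\|\phi\|_2K^{-2+2\delta}$. Moreover $Q=JBJ$ on $X$, where $J=(-\Delta)^{-(1-\delta)/2}$ and $\|B\|\le\cC\|\phi\|_2$. H\"older's inequality for Schatten norms bounds the Hilbert--Schmidt norm:
\[
\|Q\|_{HS}\le\|B\|\Big(\sum_{|k|>K}|k|^{-4+4\delta}\Big)^{1/2}\le\cC\|\phi\|_2K^{-1+2\delta}.
\]
The last term of \eqref{err} has root mean square at most $CR^2K^{-2}\|Q\|_{HS}$. So each of the four terms has root mean square at most $\cC\|\phi\|_2K^{-3+2\delta}$.

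\emph{Step 3: the output.} Apply Step 2 to each member $\phi$ of an orthonormal basis of Stokes eigenfunctions with frequency at most $K^\delta$, and return the resulting trigonometric polynomial. Since $\sum_\phi\|\phi\|_2^2\le CK^{6\delta}$, the total error in these modes is at most $\cC K^{-3+7\delta}$. The remaining modes of $u(T)$ have norm at most $\cC K^{-3}$, by \eqref{reg} with $s\ge3/\delta$.
\end{proof}

\section{Data generation for the lower bounds}\label{sec:lower}

\subsection{Two indistinguishable distributions}

Throughout this section the $\gamma_j$ are independent standard normal variables.

\begin{lemma}\label{lem:test}
There is an absolute constant $c_*>0$ with the following property. Let $u_*,\xi_1,\dots,\xi_d\in H$, and put $u_0^i=u_*+\sigma_i\sum_j\gamma_j\xi_j$ for $i=0,1$, where $0<\sigma_0\le\sigma_1$ and $m(\sigma_1/\sigma_0-1)^2\le c_*$. Let $Y_0,Y_1\subset H$ be closed sets at distance at least $\eta$. Suppose that for each $i$, with probability at least $0.9$, we have $u_0^i\in B_R$ and $\Psi(u_0^i)\in Y_i$. Let $\PP$ be the equal mixture of the two laws, conditioned on $B_R$. Then every $m$-sensor method has RMS error at least $\eta/4$ under $\PP$.
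\end{lemma}

\begin{proof}
This is Le Cam's two-point argument. Each sensor reads a known affine function of $\sigma_i\gamma$. Orthonormalize the linear parts successively, using a fresh auxiliary Gaussian coordinate whenever a sensor is redundant. By rotation invariance, the new readings are independent $N(0,\sigma_i^2)$ variables, even for adaptive sensors. The output is a function of these readings that does not depend on $i$.

The relative entropy of their two laws is at most $Cc_*$. By Pinsker's inequality the total variation distance is at most $0.1$ if $c_*$ is small. Consider the event that the output is at distance less than $\eta/2$ from $Y_0$. The probabilities that it fails for $i=0$ and that it holds for $i=1$ add up to at least $0.9$. So the error is at least $\eta/2$ with $\PP$-probability at least $(0.9-0.2)/2>1/4$.
\end{proof}

\subsection{Dependence on the accuracy}

\begin{proof}[Proof of Theorem \ref{lowerA}]
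Constants may depend on $R$ and on $\delta\in(0,1/10)$, which is renamed at the end. Apply Lemma \ref{lem:exp} with $v_0=0$ and $\phi=(0,-\sin x_1)$, so that $z=e^{t-T}\phi$.

For $k,l$ in the positive quadrant put $e_k=k^\perp|k|^{-1}\cos(k\cdot x)$. Then $Q(e_k,e_l)=0$ unless $l-k=\pm(1,0)$, in which case
\[
Q(e_k,e_l)=\frac{\pi^2}2\,\frac{k_2l_1+k_1l_2}{|k||l|}\int_0^Te^{t-T-(|k|^2+|l|^2)t}\,dt .
\]
For a large integer $K$, list the fields $(e_k+e_{k+(1,0)})/2\pi$ with $k\in[K,2K]^2$ and $3\mid k_1$ as $h_1,\dots,h_d$. They are orthonormal, and $K^2/4\le d\le K^2$. On their span $Z$ we have $\ell=0$, and $Q$ is diagonal with entries $q_j\asymp K^{-2}$. Thus, for $h\in Z\cap B_R$,
\begin{equation}\label{diag}
\ip{\Psi(h)}\phi=\sum_jq_j\ip h{h_j}^2+O\big((K^{-2}\|h\|^2[h])^{1-\delta}\big).
\end{equation}

(a) Let $K=\lceil m^{1/(2-11\delta)}\rceil$, $\xi=d^{-1/2}\sum\gamma_jh_j$, $\sigma_0=R/2$ and $\sigma_1=(1+K^{-1+5\delta})\sigma_0$. By Lemma \ref{lem:noise} and Chebyshev's inequality, with probability at least $0.9$ we have $\sigma_i\xi\in B_R$ and
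\[
\ip{\Psi(\sigma_i\xi)}\phi=\sigma_i^2d^{-1}\sum_j q_j+O(K^{-3+4\delta}).
\]
The two main terms differ by at least $cK^{-3+5\delta}$, and $m(\sigma_1/\sigma_0-1)^2\le K^{-\delta}$. Lemma \ref{lem:test} gives RMS error at least $cK^{-3+5\delta}$.

(b) Let $K=\lceil3\sqrt m\rceil$, so that $d\ge2m$, and let $s=K^{-4\delta}$. Bernstein's inequality gives $[h]\le C\|h\|$ on $Z$. Hence the remainder in \eqref{diag} is $o(s^2K^{-2})$ when $\|h\|\le3s$. Run the method on the datum $0$. Some $h\in Z$ with $\|h\|=s$ is annihilated by the $m$ sensors used, so it produces the same output. But $\ip{\Psi(h)-\Psi(0)}\phi\ge cs^2K^{-2}$.

(c) With the same $K$ and $s$, let $u_0=f+\sigma h$. Here $f$ is uniform on $\{\pm2sh_j:j\le m\}$, $h$ is uniform on $\{\pm sh_j:m<j\le2m\}$, $\sigma$ is uniform on $\{0,1\}$, and the three are independent. The first $m$ Stokes coefficients vanish, and the first $m$ principal components depend only on $f$. Changing $\sigma$ changes $\ip{\Psi(u_0)}\phi$ by at least $cs^2K^{-2}$.
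\end{proof}

\subsection{An unstable vortex}

We now prepare the proof of Theorem \ref{lowerR}. Let $\Delta_4=\partial_r^2+3r^{-1}\partial_r$ be the radial Laplacian of $\R^4$. For $\mu,A>0$ define, on $\R^2$,
\[
U(t,x)=A\,\Omega(t,|x|)\,x^\perp,\qquad \Omega(t)=e^{t\Delta_4}\big(r^{-2}\cos(\mu\log r)\big).
\]
The field $U$ solves the heat equation, and $U\cdot\nabla U$ is a gradient. So $U$ solves \eqref{NS} on the plane. It satisfies
\begin{equation}\label{Ubound}
|\nabla^jU|\le C_j(|x|+\sqrt t)^{-1-j},\qquad \lambda U(\lambda^2t,\lambda x)=U(t,x),\qquad\lambda=e^{2\pi/\mu}.
\end{equation}
With $\varrho=\mu\sqrt t$ and $\vartheta=\mu\log\varrho$, we have $\varrho^2\Omega(t,\varrho r)=\Omega_\vartheta(r)$, where
\[
\Omega_\vartheta=\re(e^{i\vartheta}Z_\mu),\qquad Z_\mu=e^{\mu^{-2}\Delta_4}r^{-2+i\mu}.
\]

For an integer $n\ge2$, let $\mathcal H_n$ be the space of fields $w=\nabla^\perp(\psi(r)e^{in\theta})$ in $L^2(\R^2)$. Its norm is equivalent to the $H^1(\R)$ norm of $\psi$ as a function of $\log r$. The linearized Euler operator of the vortex $\Omega_\vartheta x^\perp$ acts on $\mathcal H_n$ by
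\[
\mathcal L_\vartheta w=-\cP\big(in\Omega_\vartheta w+2\Omega_\vartheta w^\perp+r\Omega_\vartheta'\,w_re_\theta\big),
\]
where $\cP$ is now the Leray projection of the plane. The first two terms are bounded and skew-adjoint. The third is compact, because $|w_r|=n|\psi|/r$ and $r\Omega_\vartheta'$ vanishes at $0$ and at $\infty$. Hence the spectrum off the imaginary axis consists of eigenvalues.

\begin{lemma}\label{lem:euler}
There are $n$, $\mu$ and $\beta>0$ such that, for every $\vartheta$, the operator $\mathcal L_\vartheta$ has an eigenvalue with real part greater than $\beta$, and no spectrum with real part equal to $\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the profile as $\mu\to\infty$.} Since $r^{-2}$ is superharmonic in $\R^4$, we have $|Z_\mu|\le r^{-2}$. Also $\Delta_4^2r^{2+i\mu}=c_\mu r^{-2+i\mu}$ with $|c_\mu|\ge\mu^4$. Moving the derivatives onto the heat kernel gives $|\partial_r^jZ_\mu|\le C\mu^j(r+1/\mu)^2$ for $j=0,1$. So, uniformly in $\mu\ge1$,
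\begin{equation}\label{Z}
|Z_\mu|\le C\min(1,r^{-2}),\qquad |Z_\mu(r)-Z_\mu(0)|\le Cr,\qquad |Z_\mu(0)|\le C\mu^{-2}.
\end{equation}
If $G$ is a standard Gaussian vector in $\R^4$, then $Z_\mu(r)=\E|re_1+\sqrt2G/\mu|^{-2+i\mu}$. Hence, locally uniformly in $r>0$,
\[
r^{-i\mu}Z_\mu(r)\longrightarrow r^{-2}\,\E e^{i\sqrt2G_1/r}=r^{-2}e^{-1/r^2}=:\alpha .
\]

\emph{Step 2: Rayleigh's equation.} In the rest of this proof, $x=\log r$ and primes denote $d/dx$. Let $\im c>0$ and $W=\Omega_\vartheta-c$. The number $-inc$ is an eigenvalue exactly when
\[
W(\psi''-n^2\psi)=(W''+2W')\psi
\]
has a nonzero solution in $H^1(\R)$. Following Howard \cite{How}, put $f=\psi/W$, and let $g=W^2(f'-f)$. The equation becomes
\begin{equation}\label{sys}
f'=f+W^{-2}g,\qquad g'=(n^2-1)W^2f-g,\qquad (f,g)\in L^2(\R).
\end{equation}
Testing with $\bar f$ gives $\int W^2(|f'-f|^2+(n^2-1)|f|^2)\,dx=0$. If $|c|\ge2\sup|\Omega_\vartheta|$, then $\re(W^2/c^2)>0$ and so $f=0$. Thus the eigenvalues are bounded uniformly in $\mu$ and $\vartheta$.

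By \eqref{Z}, the matrix $\mathsf A(x)$ of \eqref{sys} tends to limits $\mathsf A_\pm$ as $x\to\pm\infty$, with error at most $Ce^{-|x|}$. This bound is uniform in $\mu,\vartheta$ and locally uniform in $c$. Both limits have eigenvalues $n$ and $-n$. The solutions decaying at $\pm\infty$ are the multiples of $e^{\mp nx}Y_\pm$, where
\begin{equation}\label{volt}
Y_\pm(x)=\mathsf v_\pm+\int_{\pm\infty}^xe^{(x-s)(\mathsf A_\pm\pm n)}(\mathsf A(s)-\mathsf A_\pm)Y_\pm(s)\,ds
\end{equation}
and $\mathsf v_\pm\in\ker(\mathsf A_\pm\pm n)$ has first entry $1$. The exponential in this Volterra equation is bounded. So $D_{\mu,\vartheta}(c)=\det(Y_-(0),Y_+(0))$ is holomorphic, and its zeros give exactly the eigenvalues.

Let $\mu\to\infty$, with $\vartheta$ arbitrary and $c$ convergent in the upper half-plane. Since $\Omega_\vartheta=\alpha\cos(\mu x+\vartheta)+o(1)$ locally, the coefficients $W^{\pm2}$ converge weakly-$*$ to
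\[
P_\pm=\frac1{2\pi}\int_0^{2\pi}(\alpha\cos s-c)^{\pm2}\,ds .
\]
The functions $Y_\pm$ are uniformly bounded and uniformly Lipschitz on their half-lines. By Arzel\`a--Ascoli we may pass to the limit in \eqref{volt}, and the limiting equation has a unique solution. Therefore $D_{\mu,\vartheta}\to D$ locally uniformly in $c$ and uniformly in $\vartheta$. Here $D$ is the determinant for the system with $P_\pm$ in place of $W^{\pm2}$.

\emph{Step 3: the averaged problem.} For $c=i\gamma$ with $\gamma>0$, we have $P_+=\alpha^2/2-\gamma^2$ and $P_-=-\gamma(\alpha^2+\gamma^2)^{-3/2}$. The averaged system is then the Euler--Lagrange equation of the form
\[
\int_\R\frac{(\alpha^2+\gamma^2)^{3/2}}\gamma|f'-f|^2+(n^2-1)\Big(\gamma^2-\frac{\alpha^2}2\Big)|f|^2\,dx,\qquad f\in H^1(\R).
\]
The associated self-adjoint operator has essential spectrum $[n^2\gamma^2,\infty)$. Since $\max\alpha=1/e$, it is positive definite for $\gamma=1$, so $D(i)\ne0$. For $\gamma=1/10$ the form takes negative values if $n$ is large. Fix such an $n$. The bottom of the spectrum is continuous in $\gamma$, so it equals $0$ at some $\gamma_*\in(1/10,1)$. Then $D(i\gamma_*)=0$.

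The zeros of $D$ are countable. Choose $\gamma_0\in(0,\gamma_*)$ so that none lies on the line $\im c=\gamma_0$. For large $\mu$ and all $\vartheta$, Step 2 shows that $D_{\mu,\vartheta}$ has no zero on this line. By Hurwitz's theorem it has a zero near $i\gamma_*$. Take $\beta=n\gamma_0$.
\end{proof}

Fix $n,\mu,\beta$ as in the lemma. For a finite-energy solution $w$ of \eqref{lin} on $\R^2$, with drift $U$ and $F=0$, define
\[
Mw(1)=\lambda\, w(\lambda^2,\lambda\,\cdot).
\]
This is a bounded operator on the divergence-free fields in $L^2(\R^2)$. By \eqref{Ubound}, $M^p$ is given by the same formula with $\lambda^p$ in place of $\lambda$. Solutions lie in $H^1$ for $t>1$, and multiplication by $U(t)$ is compact from $H^1$ to $L^2$. Duhamel's formula therefore shows that $M$ is a contraction plus a compact operator.

\begin{lemma}\label{lem:floquet}
The spectral radius of $M$ is $\lambda^\kappa$ with $\kappa\ge2A\beta/\mu^2$, provided $A$ is large enough.
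\end{lemma}

\begin{proof}
We use an indefinite Lyapunov form, as in \cite{DK}. Fix $\vartheta$ and let $B=\mathcal L_\vartheta-\beta$. Then $B+B^*=\mathcal K-2\beta$ with $\mathcal K$ compact. Let $E_\pm$ be the Riesz projections of $B$ for the right and left half-planes, and set
\[
\mathcal F=2\sum_\pm\pm\int_0^\infty(e^{\mp sB}E_\pm)^*\,|\mathcal K|\,e^{\mp sB}E_\pm\,ds .
\]
This operator is compact and self-adjoint, and $\mathcal FB+B^*\mathcal F=2\sum_\pm E_\pm^*|\mathcal K|E_\pm\ge\mathcal K$. Hence $\re\ip{(\mathcal F-I)Bw}w\ge\beta\|w\|^2$.

With $\beta/2$ on the right, this inequality survives small changes of $\vartheta$ and of $\mathcal F$ in norm. It also survives convex combinations of operators $\mathcal F$. Approximation and a partition of unity thus give a smooth $2\pi$-periodic self-adjoint family $\mathcal F_\vartheta$ such that
\begin{equation}\label{lyap}
\re\ip{(\mathcal F_\vartheta-I)(\mathcal L_\vartheta-\beta)w}w\ge\tfrac\beta2\|w\|^2,
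\end{equation}
with all ranges in one finite-dimensional subspace of $\mathcal H_n\cap C_c^\infty$.

For a solution $w$ in $\mathcal H_n$, put $s=\log t$ and $\mathsf w(s,y)=\varrho\, w(t,\varrho y)$. Then
\[
\partial_s\mathsf w=\mu^{-2}\Delta\mathsf w+\tfrac12(1+y\cdot\nabla)\mathsf w+A\mu^{-2}\mathcal L_{\vartheta}\mathsf w .
\]
Let $I(s)=\ip{\mathcal F_\vartheta\mathsf w}{\mathsf w}-\|\mathsf w\|^2$. In the derivative of $-\|\mathsf w\|^2$, the Laplacian contributes a nonnegative term and the dilation contributes zero. In the derivative of the finite-rank part, these two terms and $\partial_s\mathcal F_\vartheta$ contribute $O(\|\mathsf w\|^2)$, with a constant independent of $A$. By \eqref{lyap},
\[
I'\ge2A\beta\mu^{-2}I+(A\beta\mu^{-2}-C)\|\mathsf w\|^2 .
\]
Take for $\mathsf w(0)$ an eigenvector from Lemma \ref{lem:euler}. Then \eqref{lyap} gives $I(0)>0$. For large $A$ we conclude that $\|w(t)\|\ge ct^{A\beta/\mu^2}$ for $t\ge1$, which proves the lemma.
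\end{proof}

\subsection{Amplification on the torus}

\begin{lemma}\label{lem:amp}
For every $\kappa_0\ge2$ there are $\kappa\ge\kappa_0$, $L>1$, $\epsilon_1>0$ and $\varphi\in C_c^\infty(\R^2)$ with $|\Delta\varphi|\le\frac12$, such that the following holds. Let $N=L^J$ with $J$ a large integer, and put
\[
g_N=\nabla^\perp[(\partial_1\partial_2\varphi)(Nx)],\qquad\tau=(L^2-1)N^{-2}.
\]
There are smooth solutions $v^0,v^1$ on $\T^2$ such that, with constants independent of $N$:
\begin{enumerate}
\item[(i)] $v^1(0)-v^0(0)=ag_N$, where $0<a\le CN^{1-\kappa}$;
\item[(ii)] $\|v^i(0)\|^2\le C\log N$, and $\|v^i(0)\|_s\le C_sN^s$ for integers $s\ge1$;
\item[(iii)] $\|v^1(T)-v^0(T)\|\ge\epsilon_1$;
\item[(iv)] every smooth solution $u$ with $\|u(\tau)-v^i(\tau)\|\le N^{-\kappa-2}$ satisfies $\|u(T)-v^i(T)\|\le C/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $A$ so that $\kappa\ge\kappa_0$ in Lemma \ref{lem:floquet}.

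\emph{Step 1: a periodic background.} Multiply $U(0)$ by a smooth radial cutoff that equals $1$ near $0$ and is supported in the unit disc. Evolve the result by the heat equation, and periodize it to obtain $\bar u$. For $0<t\le1$, the bounds in \eqref{Ubound} hold for $\bar u$ on $[-\pi,\pi]^2$, and there $\bar u-U$ is bounded with all its derivatives. The self-interaction of each periodic copy is a gradient. The interaction of different copies is $O(e^{-c/t})$. So for any smooth solution $u$,
\begin{equation}\label{close}
\tfrac12\tfrac d{dt}\|u-\bar u\|^2+\|u-\bar u\|_1^2\le Ct^{-1}\|u-\bar u\|^2+Ce^{-c/t}\|u-\bar u\| .
\end{equation}

\emph{Step 2: an invariant cone.} Let $P$ be the Riesz projection of $M$ for its eigenvalues of modulus $\lambda^\kappa$. It is real, nonzero and of finite rank. Extend it by zero on gradients. There are $\kappa-1<\kappa_2<\kappa_1<\kappa$ such that, for all $p\geq 1$,
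\[
\|M^pPw\|\ge c\lambda^{\kappa_1p}\|Pw\|,\qquad\|M^p(I-P)\|\le C\lambda^{\kappa_2p}.
\]
Fix $p$ so large that, with $L=\lambda^p$,
\begin{equation}\label{pchoice}
1+\|M^p\|<L^{\kappa+1},\qquad \tfrac c4L^{\kappa_1}>\max\{1+CL^{\kappa_2},\,L^{\kappa-1}\}.
\end{equation}
Put $t_j=L^{-2j}$. For $w\in H$, let $w^{[j]}(x)=L^{-j}w(L^{-j}x)$ on $L^j[-\pi,\pi]^2$, extended by zero. Let $\mathcal N_j=\{w\in H:\|Pw^{[j]}\|\ge\frac12\|w\|\}$.

We claim that there are $j_0$ and $\eta>0$ with the following property. Let $j>j_0$, and let $u,v$ be smooth solutions within distance $\eta$ of $\bar u$ at time $t_j$. Then $w=u-v$ satisfies
\begin{gather}
\|w(t_{j-1})\|\le L^{\kappa+1}\|w(t_j)\|,\label{up}\\
w(t_j)\in\mathcal N_j\ \Longrightarrow\ w(t_{j-1})\in\mathcal N_{j-1}\ \text{ and }\ \|w(t_{j-1})\|\ge L^{\kappa-1}\|w(t_j)\|.\label{cone}
\end{gather}

Suppose that this fails along a sequence with $j\to\infty$ and $\eta\to0$. Rescale so that the time interval is $[1,L^2]$, and normalize $\|w(1)\|=1$. The rescaled $\bar u$ are bounded, converge locally to $U$, and have gradient at most $C(1+|x|)^{-2}$ on the period cell. By \eqref{close}, the drift $b=(u+v)/2$ satisfies $b-\bar u\to0$ in $L^\infty L^2\cap L^2H^1$.

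By the energy estimate, $w$ is bounded in $L^\infty L^2\cap L^2H^1$, and $\partial_tw$ is bounded in $L^2H^{-1}$. By the Aubin--Lions lemma, a subsequence converges in $L^2L^2_{\rm loc}$, and weakly at both end times, to a finite-energy solution $\tilde w$ of \eqref{lin} on $\R^2$ with drift $U$. The decay of $\nabla\bar u$ and Ladyzhenskaya's inequality give
\[
\iint(w\cdot\nabla b)\cdot w\to\iint(\tilde w\cdot\nabla U)\cdot\tilde w.
\]
Write $f=\tilde w(1)$, so that $\|f\|\le1$. The energy identities and lower semicontinuity yield
\[
\|M^pf\|\le\liminf\|w(L^2)\|\le\limsup\|w(L^2)\|\le1+\|M^pf\| .
\]
With \eqref{pchoice}, this gives \eqref{up} far along the subsequence.

If the initial differences lie in the cones, then $\|Pf\|\ge\frac12$, since $P$ has finite rank. Put $X=\|PM^pf\|\ge\frac c2L^{\kappa_1}$. The norm of $P$ applied to the final difference, rescaled by $L$, tends to $X$. By \eqref{pchoice}, the limit points of $\|w(L^2)\|$ lie in $[X/2,3X/2]$, and $X/2>L^{\kappa-1}$. So \eqref{cone} also holds far along the subsequence. This contradiction proves the claim.

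\emph{Step 3: the two solutions.} The fields $g=\nabla^\perp\partial_1\partial_2\varphi$ with $\varphi\in C_c^\infty$ are dense among the divergence-free fields in $L^2(\R^2)$, as the Fourier transform shows. Choose $\varphi$ with $\|Pg\|\ge\frac12\|g\|>0$, and multiply it by a constant so that $|\Delta\varphi|\le\frac12$. Then $g_N\in\mathcal N_J$ for large $J$.

Let $v_a$ be the solution with $v_a(t_J)=\bar u(t_J)+ag_N$. By \eqref{close},
\[
\|v_0(t)-\bar u(t)\|\le C\int_0^t(t/s)^Ce^{-c/s}\,ds.
\]
Increase $j_0$ so that $t_{j_0}\le T$ and this bound is at most $\eta/4$ for $t\le t_{j_0}$. Let $a>0$ be the least value for which
\[
\max_{j_0\le j\le J}\|v_a(t_j)-v_0(t_j)\|=\eta/4 .
\]
It exists by continuity in $a$. Then \eqref{cone} applies at every step. So the maximum is attained at $j=j_0$, and $a\le CN^{1-\kappa}$. Define $v^0(t)=v_0(t+t_J)$ and $v^1(t)=v_a(t+t_J)$. This gives (i), and (ii) follows from the bounds on $\bar u$.

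The energies at time $t_{j_0+1}$ are bounded independently of $J$. By \eqref{reg}, the pairs $(v_0(t_{j_0}),v_a(t_{j_0}))$ lie in a compact set of pairs of smooth fields at distance $\eta/4$. Backward uniqueness and continuity bound their distance from below on $[t_{j_0},T+1]$, uniformly in $J$. This is (iii).

Finally, $\tau=t_{J-1}-t_J$. In the situation of (iv), induction with \eqref{up} shows that the distance is at most $1/N\le\eta/2$ at every step down to $j_0$. From then on the energies are bounded, and Lemma \ref{lem:lin}(a) with $\sigma=0$ gives (iv).
\end{proof}

\subsection{Dependence on the Reynolds number}

Lemma \ref{lem:amp} alone does not bound the number of sensors, since one sensor distinguishes $v^0(0)$ from $v^1(0)$. We now replace the seed $ag_N$ by a small change in the variance of a random oscillation.

\begin{proof}[Proof of Theorem \ref{lowerR}]
Apply Lemma \ref{lem:amp} with $\kappa_0\ge30$ to be chosen. We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le CN^{C_0}Y$. Here $C$ is independent of $N$, and the exponent $C_0$ is an absolute constant. In particular $C_0$ does not depend on $\kappa_0$.

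\emph{Step 1: the data.} Let $K$ be a perfect square with $K\asymp N^{9\kappa/20}$. Divide $\T^2$ into $K$ equal squares with centres $x_{(j)}$. Fix $\eta\in C_c^\infty((-\pi,\pi)^2)$ with $\int\eta^2=4\pi^2$, and set
\begin{gather*}
\chi=1+(\Delta\varphi)(Nx),\qquad \mathsf a=\sum_{j=1}^K\gamma_j\,\chi(x_{(j)})^{1/2}\,\eta\big(\sqrt K(x-x_{(j)})\big),\\
\psi=K^{-1}\mathsf a\cos Kx_2,\qquad\xi=\nabla^\perp\psi .
\end{gather*}
With $\sigma_0=1$ and $\sigma_1^2=1+4K^2a$, define
\begin{equation}\label{data}
u_0^i=v^i(0)+\sigma_i\xi-\frac{\sigma_i^2}{4K^2}g_N=v^0(0)-\frac1{4K^2}g_N+\sigma_i\xi .
\end{equation}
These data have the form required in Lemma \ref{lem:test}. For large $N$,
\begin{equation}\label{ratio}
0<\sigma_1-1\le CN^{1-\kappa/10}\le1/N.
\end{equation}

The $k$-th Fourier coefficient of $\mathsf a^2-\chi$ has variance at most $C/K$. Its mean is the error of a Riemann sum, and is $O((|k|+N)K^{-1/2})$. Hence, with probability tending to $1$ as $N\to\infty$,
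\begin{equation}\label{good}
\max_j|\gamma_j|\le N,\qquad\sum_j\gamma_j^2\le2K,\qquad\|\mathsf a^2-\chi\|_{H^{-3}}\le N^2K^{-1/2}.
\end{equation}
We work on this event. Then $\|\xi\|\le C$, and $|\nabla^j\mathsf a|\lesssim K^{j/2}$ for $j\le3$.

\emph{Step 2: the oscillation decays freely.} Fix $i$, and write $v=v^i$, $\sigma=\sigma_i$. Let $u$ be the solution with datum $u_0^i$, and put $w=u-v$, $b=(u+v)/2$. By (ii), $\int_0^\tau\|v\|_1^2\le C$. Since $\|w(0)\|\le C$, the energy estimate for $w$ around $v$ gives $\int_0^\tau\|b\|_1^2\le C$ as well. So the factors $e^{C\Lambda}$ in Lemma \ref{lem:lin} are bounded on $[0,\tau]$.

Let $W=\sigma e^{-K^2t}\xi$. Then $r=w-W$ has $\|r(0)\|\lesssim K^{-2}$, and it solves \eqref{lin} with drift $b$ and right side
\[
\sigma e^{-K^2t}\nabla^\perp(\Delta+K^2)\psi-\cP\dv(b\otimes W+W\otimes b).
\]
We have $|(\Delta+K^2)\psi|\lesssim K^{1/2}$, $|\xi|\lesssim1$ and $\|b\|\lesssim1$. So the right side is $\cP\dv F$ with $\|F\|_{L^1L^2}\lesssim K^{-3/2}$. Lemma \ref{lem:lin}(b) gives $\|r\|_{L^2L^2}\lesssim K^{-3/2}$. Since $\|W\|_{L^2L^2}\le C/K$,
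\begin{equation}\label{stress}
\|w\otimes w-W\otimes W\|_{L^1L^1}\lesssim K^{-5/2}.
\end{equation}

\emph{Step 3: its stress restores the seed.} Let $z$ solve \eqref{adj} on $[0,\tau/2]$, with drift $v$ and a final value $\phi$ such that $\|\phi\|_5=1$. By \eqref{reg} and Lemma \ref{lem:lin}(c), $\|z\|_5\lesssim1$. The equation then gives $\|\partial_tS\|_{L^\infty}\lesssim1$. Three integrations by parts in $x_2$ give
\[
|\ip\xi{z(0)}|=K^{-1}\Big|\int\mathsf a\cos(Kx_2)\operatorname{curl}z(0)\Big|\lesssim K^{-5/2}.
\]
Next, $\xi=(\mathsf a\sin Kx_2,0)+O_*(K^{-1/2})$. We use \eqref{stress}, then one integration by parts in the term containing $\cos2Kx_2$, and then \eqref{good}:
\begin{align*}
\int_0^{\tau/2}\!\!\int w\otimes w:S&=\frac{\sigma^2}{2K^2}\int\xi\otimes\xi:S(0)+O_*(K^{-5/2})\\
&=\frac{\sigma^2}{4K^2}\int\chi\,\partial_1z_1(0)+O_*(K^{-5/2}).
\end{align*}
Writing $z(0)=\nabla^\perp\zeta$, we find
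\[
\int\chi\,\partial_1z_1(0)=-\int(\Delta\varphi)(Nx)\,\partial_1\partial_2\zeta=-\int(\partial_1\partial_2\varphi)(Nx)\,\Delta\zeta=\ip{g_N}{z(0)}.
\]
Since $w(0)=\sigma\xi-\sigma^2g_N/4K^2$, the main terms in \eqref{dual} cancel. Thus $\|w(\tau/2)\|_{-5}\lesssim K^{-5/2}$.

On $[\tau/2,\tau]$ we have $\|b\|_{C^5}\lesssim1$ by \eqref{reg}. Lemma \ref{lem:lin}(c) and duality therefore give
\[
\|w(\tau)\|\le CN^{C_0}K^{-5/2}\le CN^{C_0-9\kappa/8}.
\]
Choose $\kappa_0\ge8(C_0+3)$. Then (iv) applies for large $N$, and on the event \eqref{good},
\[
\|\Psi(u_0^i)-v^i(T)\|\le C/N,\qquad\|u_0^i\|^2\le C_1\log N .
\]

\emph{Step 4: conclusion.} Given a large $R$, take the largest $N=L^J$ with $C_1\log N\le R^2$. Then $N\ge e^{c_0R^2}$. Replace the data \eqref{data} by their projections under $\Pi_{K'}$, where $K'=e^{CR^2}$ and $C$ is large. They keep the form required in Lemma \ref{lem:test}. On the event \eqref{good} they lie in $B_R$, and by \eqref{weak} their outputs lie in the closed balls $Y_i$ of radius $\epsilon_1/4$ around $v^i(T)$.

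By (iii), these balls are at distance at least $\epsilon_1/2$. If $m\le N$, then \eqref{ratio} gives $m(\sigma_1-1)^2\le1/N\le c_*$. Lemma \ref{lem:test} proves the theorem with $\epsilon_0=\epsilon_1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $R_0\ge1$ and $\epsilon_0\le1$ from Theorem \ref{lowerR}. The upper bounds follow from Theorem \ref{upper} and Fubini's theorem. Theorem \ref{lowerR} gives
\[
m_{\rm unif}\ge m_{\rm rms}\ge e^{c_0R^2}.
\]
Theorem \ref{lowerA}, applied on $B_1\subset B_R$, gives
\[
m_{\rm rms}\ge c_\delta\epsilon^{-2/3+\delta/2},\qquad m_{\rm unif}\ge c_\delta\epsilon^{-1+\delta/2}.
\]
The geometric mean of the two displays, with weights $\delta/2$ and $1-\delta/2$, gives the lower bounds.
\end{proof}

\end{document}
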